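# The Optimal Kendall Error for Seriation of a Noisy Curve in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $n$ noisy samples from an unknown curve in $\mathbb R^d$ can be put in order. The existing guarantee for the STAGE algorithm bounds the Kendall error by the $2/3$ power of the noise radius, plus terms in the curvature and the sample size. It also requires the noise vectors to be short. For Gaussian noise of variance $\sigma^2$ per coordinate, we show that the optimal error has order $\min\{1,\sigma+\sigma^2\sqrt{d/n}\}$, up to an additive $e^{-\sqrt n}$. When this rate tends to zero, we determine the exact leading constant for each curve, with no restriction on $d/n$. A polynomial-time extension of STAGE attains the constant, and no estimator improves on it, even one that knows the curve up to rotation. For unmodified STAGE under bounded noise, we prove a dimension-free bound that is linear in the noise radius and gives consistency at fixed curvature.

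## 1 Problem Formulation

Let $\gamma:[0,L]\to\mathbb R^d$ be an unknown injective curve, parameterized by arc length. We observe

$$x_i=\gamma(\theta_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The latent parameters $\theta_i$ are i.i.d. with density $f$. The noise vectors $\epsilon_i$ are i.i.d., centered, and independent of $\theta=(\theta_i)$.

A seriation method returns scores $y\in\mathbb R^n$ and sorts them, breaking ties arbitrarily. Since the direction of travel cannot be identified, we use the loss

$$\mathcal L(y)=1-|\tau(y,\theta)|,$$

where $\tau$ is Kendall's coefficient. This is twice the fraction of misordered pairs under the better of the two orientations. Our goal is to find the smallest achievable value of $\mathbb E\mathcal L$.

## 2 Overview of Related Work and Our Method

### 2.1 Spectral and Geometric Methods for Seriation

The closest work is the paper that introduced STAGE (2026). It assumes curvature at most $\kappa$ and noise of norm at most $\rho$, and uses a neighborhood radius $r\gtrsim\rho+\sigma\sqrt d$. In simplified form, its main theorem gives, with probability $0.99$,

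$$\mathcal L\lesssim\left[f_{\max}\frac{d_{\rm avg,2}}{\lambda_2}\left(\kappa r^2+\frac{\sigma^2+\rho^2+\kappa^2r^4+\sqrt{d/n}}{f_{\min}r^2}+\rho\right)\right]^{2/3}+n^{-1/2}. \tag{2}$$

Here $d_{\rm avg,2}$ and $\lambda_2$ are the root-mean-square degree and the Laplacian spectral gap of the neighborhood graph. Testing the Laplacian on $\theta$ shows that their ratio is $\gtrsim(L/r)^2$. Thus, for fixed $\kappa>0$, no choice of $r$ makes (2) tend to zero, even without noise.

Laplacian embeddings are used for seriation by Recanati et al. (2018) and by Khoo et al. (2024), who prove entrywise error bounds. For closed curves, Wu et al. (2026) bound the phase error conditionally on a Laplacian perturbation estimate, with best rate $(\log n/n)^{2/9}$. Warren et al. (2025) obtain consistent seriation from principal curves. We know of no earlier determination of the optimal Kendall error in model (1).

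### 2.2 Statistical Approaches in High Dimension

Ma et al. (2021) study permutation recovery when the coordinates of the signal are monotone, so that one linear projection reveals the order. A general curve has no such projection. In two-component Gaussian mixtures, Ndaoud (2022) found the sharp correction by $\sigma^2d/n$ to the signal-to-noise ratio. Our formula is an analogue for curves. Principal components as a first step in manifold learning are analyzed by Whiteley et al. (2022) and Fefferman et al. (2023).

### 2.3 Our Approach: Controlling the Gradient of the Score

The proof of (2) first estimates the parameters $\theta_i$, and so it pays for the bias of the embedding. An ordering, however, is unchanged by any increasing distortion of the scores. We therefore control the *gradient* of the score, which makes the bias harmless. In high dimension, we first shrink the principal components. The resulting features lie near another curve with the same ordering. For the lower bound, we show that a small rotation of the whole sample can partly conceal the exchange of two nearby points.

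Several tools are borrowed. The Davis–Kahan and Perron–Frobenius treatment of tangents comes from STAGE (2026). The shrinkage factor is of the type used by Efron and Morris (1972); see also Peterfreund and Gavish (2021). Blending local affine fits goes back to Shepard (1968), and our landmarks are the core points of Ester et al. (1996). Our energy estimate uses exponential weights in the manner of Combes and Thomas (1973). Revealing the other labels in a lower bound is standard in clustering, as in Ndaoud (2022).

## 3 The STAGE+ Algorithm

All steps use a single tuning parameter $r>0$.

### 3.1 Tangent Estimation, Alignment and Embedding

We first recall STAGE. Write $i\sim j$ if $\|x_i-x_j\|\le r$, and let $\mathcal N_i=\{j:j\sim i\}$, which contains $i$. Let $\widehat v_i$ be a top unit eigenvector of the sample covariance $\widehat\Sigma_i$ of $\{x_j:j\in\mathcal N_i\}$. Take a top eigenvector of the matrix $\widehat Q_{ij}=\langle\widehat v_i,\widehat v_j\rangle1\{i\sim j\}$, and multiply $\widehat v_i$ by the sign of its $i$th entry to obtain $v_i$. The STAGE embedding is

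$$\widehat y=\operatorname*{argmin}_{y\perp\mathbf 1}\sum_{i\sim j}(y_j-y_i-W_{ij})^2,\qquad W_{ij}=\tfrac12(v_i+v_j)^\top(x_j-x_i). \tag{3}$$

### 3.2 Smooth Score

With $\phi_j(x)=(1-\|x-x_j\|^2/r^2)_+^2$, define

$$S(x)=\frac{\sum_j\phi_j(x)\,[\widehat y_j+v_j^\top(x-x_j)]}{\sum_j\phi_j(x)}, \tag{4}$$

and set $S(x)=0$ where the denominator vanishes.

### 3.3 Spectral Shrinkage

Let $X$ have rows $x_i^\top$, let $H=I-\mathbf 1\mathbf 1^\top/n$, and put $G=HXX^\top H/n$. Let $\mu_1\ge\dots\ge\mu_{n-1}$ be the eigenvalues of $G$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $\widehat u_l$. Set $\widehat\lambda=\mu_{n-1}+r$ and form the features

$$z_i=\left(\sqrt{n(1+\widehat\lambda)/\mu_l}\;(\mu_l-\widehat\lambda)\,\widehat u_l(i)\right)_{l:\ \mu_l>\widehat\lambda}. \tag{5}$$

### 3.4 Final Ordering

Call $z_i$ a *landmark* if at least $nr^3$ features lie within distance $r^2$ of it. STAGE+ runs STAGE on the landmarks, builds the score (4) from them, and sorts all $n$ points by $S(z_i)$. If a step is undefined, it returns an arbitrary order. It runs in polynomial time and does not use $\sigma$, $f$ or $\gamma$.

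## 4 Theoretical Analysis

**Assumption 1.** *The curve is $C^2$ with $\|\gamma'\|=1$ and $\|\gamma''\|\le\kappa$. The density satisfies $0<f_{\min}\le f\le f_{\max}$ on $[0,L]$.*

**Assumption 2.** *For some $c_0>0$, we have $\|\gamma(t)-\gamma(t')\|\ge c_0|t-t'|$ for all $t,t'$.*

By compactness, every injective curve satisfying Assumption 1 has such a $c_0$. The curvature need not be small.

**Assumption 3.** *The coordinates of $\epsilon_i$ are independent, with variance $\sigma^2>0$ and sub-Gaussian norm at most $K_0\sigma$.*

Let $\Sigma$ be the covariance matrix of $\gamma(\theta_1)$, and define

$$\lambda=\frac{\sigma^2d}{n},\qquad s=\sigma\sqrt{1+\lambda},\qquad J(t)=\gamma'(t)^\top\Sigma(\Sigma+\lambda I)^{-1}\gamma'(t),$$

$$\mathcal R=\frac{4\sigma}{\sqrt\pi}\int_0^L\frac{f(t)^2}{\sqrt{J(t)}}\,dt. \tag{6}$$

Lemma 1 below shows that $\mathcal R\asymp s$. For an orthogonal matrix $Q$, let $\mathbb E_Q$ denote expectation when $Q$ is applied to the curve about its mean. This operation does not change $\mathcal R$.

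**Theorem 1** (Main result). *Let Assumptions 1–3 hold. There are a numerical constant $q$, and constants $r_0,C>0$ depending only on $(\kappa,c_0,f_{\min},f_{\max},K_0)$, such that the following hold in every dimension $d$.*

*(a) If $r\le r_0$ and $\max\{s,1/n\}\le r^q$, then STAGE+ satisfies*

$$\mathbb E\mathcal L\le Cs+e^{-\sqrt n}.$$

*(b) If, in addition, the noise is Gaussian, then*

$$\mathbb E\mathcal L\le(1+Cr^{1/3})\,\mathcal R+e^{-\sqrt n}.$$

*(c) Let the noise be Gaussian. For each $\varepsilon>0$ there is $s_0=s_0(\varepsilon,f,\kappa,c_0)>0$ such that, if $\max\{s,1/n\}\le s_0$, every estimator satisfies*

$$\sup_Q\mathbb E_Q\mathcal L\ge(1-\varepsilon)\,\mathcal R.$$

*The estimator may be randomized and may depend on $\gamma$, $f$ and $\sigma$, but not on $Q$.*

The proof is in Appendix A. Our second result concerns the original algorithm in the setting of (2), where the noise is bounded but may have dependent coordinates.

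**Assumption 4.** *We have $\|\epsilon_i\|\le\rho$, and $\|\gamma(t)-\gamma(t')\|\le r+2\rho$ implies $|t-t'|\le\pi/(2\kappa)$.*

**Theorem 2** (Bounded noise). *Let Assumptions 1 and 4 hold with $r\le L$. Put $\beta=\kappa r+\rho/r$ and $\delta_n=18(L/r)e^{-nf_{\min}r/72}$. There are $c,C>0$, depending only on $f_{\max}/f_{\min}$, such that for $\beta\le c$ unmodified STAGE satisfies*

$$\mathbb E\mathcal L(\widehat y)\le32f_{\max}\rho+C\beta/n+\delta_n.$$

*Moreover, with $\sigma^2=\|\mathbb E\epsilon_1\epsilon_1^\top\|_{\rm op}$, the scores $S(x_i)$ built from the raw data satisfy*

$$\mathbb E\mathcal L\le Cf_{\max}(\sigma+\beta\rho)+\delta_n.$$

The proof is in Appendix B.

### 4.1 Interpretation of the Result

Theorem 2 compares directly with (2), since Markov's inequality converts it to a bound with probability $0.99$. For a bounded ratio $f_{\max}/f_{\min}$, the hypotheses of (2) already make $\beta$ small. The exponent of $\rho$ improves from $2/3$ to $1$. The dimension and the spectral gap disappear, and the curvature term is divided by $n$. Without noise, at fixed $r$, the error is $O(1/n)$, and the smooth score recovers the order exactly with probability tending to one.

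Theorem 1 allows the noise norm $\sigma\sqrt d$ to exceed the diameter of the curve by a diverging factor. The quantity $J(t)\le1$ is the share of positional information that survives when the orientation of the curve must be learned. A principal direction of variance $v$ keeps the fraction $v/(v+\lambda)$. When $\lambda\to0$, we have $J\to1$ and $\mathcal R\sim(4\sigma/\sqrt\pi)\int f^2$ for every shape. For a uniformly sampled unit segment,

$$\mathcal R=\frac4{\sqrt\pi}\sqrt{\sigma^2+12\sigma^4d/n}.$$

**Fundamental information limit.** Fix $f,\kappa,c_0$ and consider Gaussian noise. Suppose that $n\to\infty$ and $e^{-\sqrt n}\ll s\to0$. Letting $r\to0$ slowly in (b), and using (c), shows that the optimal risk is $(1+o(1))\mathcal R$. The optimal risk is also nondecreasing in $\sigma$, because one can add noise to the data. Hence, for large $n$ and all $s\ge e^{-\sqrt n}$, the minimax risk has order

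$$\min\{1,\ \sigma+\sigma^2\sqrt{d/n}\}.$$

In particular, consistent seriation is possible if and only if $\sigma\to0$ and $\sigma^4d/n\to0$.

## 5 Discussion and Limitations

**Noise model.** The exact constant is proved for STAGE+ under isotropic Gaussian noise, as $s\to0$. For fixed $s$, we obtain only the order of the risk.

**Tuning.** We have not optimized $q$ or $r_0$, and we report no experiments. A fixed small $r$ gives the optimal rate without knowledge of $\sigma$. Letting $r\to0$ to reach the exact constant requires a vanishing upper bound on $s$.

## 6 Conclusion

Formula (6) gives the asymptotically optimal Kendall error for ordering a curve in Gaussian noise, in any dimension. STAGE attains it after spectral shrinkage, trimming and smoothing. Without these additions, its error under bounded noise is already at most linear in the noise radius, up to a term of order $1/n$.

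## A Detailed Proof of Theorem 1

Translate the curve so that $\mathbb E\gamma(\theta_1)=0$. Then $\|\gamma\|\le L$, and $1/f_{\max}\le L\le1/f_{\min}$. Constants $c,C$ depend only on the parameters listed in the theorem. The letter $K$ denotes a quantity of the form $Cr^{-q'}$ with a numerical exponent $q'$, and may change between lines. We choose $r_0$ small and $q$ large, so that

$$K(s+n^{-1/5})\le r^4$$

for each of the finitely many $K$ that occur. Unmarked matrix norms are operator norms, and $\bar\Phi$ is the standard normal upper tail.

Let $\Gamma$ and $E$ have rows $\gamma(\theta_i)^\top$ and $\epsilon_i^\top$. Put

$$G_0=H\Gamma\Gamma^\top H/n,\qquad\Sigma_n=\Gamma^\top H\Gamma/n,\qquad N=XE^\top/n-\lambda I,$$

$$h_0(x)=\frac{(1+\lambda)x}{x+\lambda},\qquad p(t)=\|h_0(\Sigma)^{1/2}\gamma'(t)\|=\sqrt{(1+\lambda)J(t)}.$$

The traces of $G_0$, $\Sigma_n$ and $\Sigma$ are at most $L^2$. Also, $\mathcal R=(4s/\sqrt\pi)\int f^2/p$.

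**Preliminary results.** The next four statements are proved in Appendix C. The first shows that the leading principal components capture every tangent and every chord.

**Lemma 1** (Tangents and covariance). *Let $w=\gamma'(t)$ or $w=(\gamma(t)-\gamma(t'))/(t-t')$. For all $x>0$,*

$$x\,w^\top(\Sigma+xI)^{-1}w\le Cx^{2/5},\qquad\text{and}\qquad w^\top h_0(\Sigma)w\ge c.$$

*Moreover, $c\le p\le C$, the function $p$ is $C$-Lipschitz, and $\mathcal R\asymp s$.*

**Lemma 2** (Matrix functions). *Let $A,B$ be symmetric, and let $\psi$ be $\Lambda$-Lipschitz on the union of their spectra. Then $\|\psi(A)-\psi(B)\|_F\le\Lambda\|A-B\|_F$. If $\psi(A)$ and $\psi(B)$ have rank at most $k$, then also $\|\psi(A)-\psi(B)\|_F\le\Lambda\sqrt{2k}\,\|A-B\|$.*

**Lemma 3** (Concentration). *Let $\sigma\le1$ and $n\ge C$. On an event $\mathcal G$ of probability at least $1-e^{-\sqrt n}$, the empirical distribution function of the $\theta_i$ is uniformly within $n^{-1/5}$ of the true one, and*

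$$\|\Sigma_n-\Sigma\|_F\le n^{-1/5},\qquad\|N\|+\|\Gamma E^\top\|/n\le Cs,\qquad\sup_t\|E\gamma'(t)\|\le C\sigma\sqrt n.$$

The following deterministic proposition is used for both theorems.

**Proposition 1** (Gradient control). *Let $\gamma$ be any unit-speed $C^1$ curve on $[0,L]$, let $r\le L$, and let $\rho\le\beta r$. Cut $[0,L]$ into $\lceil8L/r\rceil$ equal cells. Suppose that:*

- *(D1) $\|x_i-\gamma(\theta_i)\|\le\rho$ for all $i$;*
- *(D2) $\|\gamma'(t)-\gamma'(t')\|\le\beta$ whenever $|t-t'|\le r$;*
- *(D3) $\|\gamma(t)-\gamma(t')\|\le r+2\rho$ implies $|t-t'|\le2r$;*
- *(D4) each cell contains between $m>0$ and $Bm$ of the $\theta_i$.*

*If $\beta\le c(B)$, then the following hold after a global sign change, with constants depending only on $B$.*

*(i) $v_i=\gamma'(\theta_i)+O(\beta)$, and the top eigengap of $\widehat\Sigma_i$ is at least $cr^2$.*

*(ii) $\widehat y_j-\widehat y_i=\theta_j-\theta_i+O\big(\beta(r+|\theta_j-\theta_i|)\big)$ for all $i,j$.*

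*(iii) $\nabla S(x)=\gamma'(t)+O(\beta)$ whenever $\|x-\gamma(t)\|\le\rho$.*

**Main argument for (a) and (b).** Steps 1–3 take place on $\mathcal G$.

*Step 1: the features are a curve plus noise.* Put $A=G-\lambda H$. Since

$$A-G_0=H(N+E\Gamma^\top/n)H,$$

we have $\|A-G_0\|\le Cs$. The smallest eigenvalue of $G_0$ on $\mathbf 1^\perp$ lies in $[0,L^2/(n-1)]$. By Weyl's inequality, $\widehat\eta:=\widehat\lambda-\lambda$ therefore satisfies $|\widehat\eta-r|\le C(s+1/n)$. Define

$$\psi_\eta(x)=\sqrt{\frac{1+\lambda+\eta}{x+\lambda}}\Big(1-\frac\eta x\Big)\quad(x>\eta),\qquad\psi_\eta(x)=0\quad(x\le\eta).$$

For $\eta\in[r/2,2r]$, this function is bounded by $K$ and is $K$-Lipschitz in $(x,\eta)$, uniformly in $\lambda\ge0$.

Let $\widehat\Psi=\psi_{\widehat\eta}(A)$ and $\Psi=\psi_r(G_0)$. Both matrices annihilate $\mathbf 1$, and $\Psi$ depends only on $\theta$. By the trace bound and Weyl's inequality, $A$ and $G_0$ each have at most $C/r$ eigenvalues above $r/2$. Comparing both matrices with $\psi_r(A)$ and using Lemma 2 gives

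$$\|\widehat\Psi\|_F\le K,\qquad\|\widehat\Psi-\Psi\|_F\le K(s+1/n). \tag{7}$$

Formula (5) lists the nonzero coordinates of $\sqrt n\,\widehat\Psi Ae_i$ in the basis $(\widehat u_l)$. We have $A=H(XX^\top/n-\lambda I)H$ and $\widehat\Psi H=\widehat\Psi$. Removing the right factor $H$ translates all features by the same vector. So, up to an isometry that does not affect the algorithm,

$$z_i=\widehat g(\theta_i)+\widehat\xi_i,\qquad\widehat g(t)=n^{-1/2}\widehat\Psi X\gamma(t),\qquad\widehat\xi_i=\sqrt n\,\widehat\Psi Ne_i.$$

We compare these with $g=T\gamma$, where $T=n^{-1/2}\Psi\Gamma$, and with $\xi_i=\sqrt n\,\Psi Ne_i$.

*Step 2: geometry of the feature curve.* By (7) and Lemma 3,

$$\|\widehat g'(t)-g'(t)\|\le n^{-1/2}\|(\widehat\Psi-\Psi)\Gamma\gamma'(t)\|+n^{-1/2}\|\widehat\Psi E\gamma'(t)\|\le r. \tag{8}$$

Next, $T^\top T=h(\Sigma_n)$ with $h(x)=x\psi_r(x)^2$. On $[0,L^2]$, the function $h$ is $K$-Lipschitz and bounded by $C$. Since $1-(1-r/x)_+^2\le3r/(x+r)$, it also satisfies $h(x)\ge h_0(x)-Cr/(x+r)$. Lemmas 1–3 now give $\|T\|\le C$ and

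$$\|Tw\|^2\ge w^\top h_0(\Sigma)w-Cr^{2/5}$$

for every $w$ in Lemma 1. Combining this with (8), we obtain

$$\|\widehat g'(t)\|\ge(1-Cr^{2/5})\,p(t), \tag{9}$$

$$c|t-t'|\le\|\widehat g(t)-\widehat g(t')\|\le C|t-t'|,\qquad\|\widehat g'(t)-\widehat g'(t')\|\le C|t-t'|+2r. \tag{10}$$

*Step 3: the landmarks.* Call $i$ *regular* if $\|\widehat\xi_i\|\le r^2/4$ and $\|\widehat\xi_i-\xi_i\|\le rs$. By (7) and $\|N\|\le Cs$,

$$\sum_i\|\widehat\xi_i\|^2\le Kns^2,\qquad\sum_i\|\widehat\xi_i-\xi_i\|^2\le Kn(s+1/n)^2s^2.$$

At most $Kns^2$ indices violate the first condition. At most $Kn(s+1/n)^2$ violate the second. The latter number is below one if $s\le1/n$, and is at most $4Kns^2$ otherwise. Hence

$$\#\{\text{irregular indices}\}\le Kns^2\le nr^4. \tag{11}$$

Each $\theta_i$ lies in a subinterval of length $cr^2$ that $\widehat g$ maps within distance $r^2/2$ of $\widehat g(\theta_i)$. By Lemma 3 and (11), this subinterval contains at least $nr^3$ regular parameters. Thus every regular feature is a landmark.

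Conversely, by (11), an irregular landmark lies within $r^2$ of some regular $z_j$. For the purpose of applying Proposition 1, assign it the parameter $\theta_j$.

Apply the proposition to the landmarks and to $\widehat g$, reparameterized by arc length, with $\rho=2r^2$ and $\beta=Cr$. This curve has length at least $cL\ge r$. Condition (D1) holds by construction, and (D2) follows from (10). For (D3), a chord of length at most $r+2\rho$ subtends an arc of length at most $Cr$, by (10). The unit tangent varies by $O(r)$ along this arc, so its length is at most $(1+Cr)(r+2\rho)\le2r$. Finally, each cell corresponds to a parameter interval of length $\asymp r$. Lemma 3 and (11) then give (D4) with $m=cnr$ and $B=C$.

Let $\nu(t)=g'(t)/\|g'(t)\|$, taken to be zero if $g'(t)=0$, and put

$$\zeta_i=\langle\nu(\theta_i),\xi_i\rangle,\qquad U_i=\int_0^{\theta_i}p(t)\,dt.$$

Part (iii) of the proposition and (9) give $(S\circ\widehat g)'\ge(1-Cr^{2/5})p$. For regular $i$, integrating $\nabla S$ from $\widehat g(\theta_i)$ to $z_i$ and using (8) gives

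$$S(z_i)=S(\widehat g(\theta_i))+\zeta_i+O(r\|\xi_i\|+rs).$$

Therefore two regular indices, say $1$ and $2$, can be misordered or tied only if

$$(1-Cr^{2/5})|U_1-U_2|\le\operatorname{sign}(\theta_2-\theta_1)(\zeta_1-\zeta_2)+R, \tag{12}$$

where $R=Cr(\|\xi_1\|+\|\xi_2\|+s)$.

*Step 4: the rate.* We bound the probability of (12) without restricting to $\mathcal G$. Write $\mathbb E_\theta$ for expectation given $\theta$. We have

$$\xi_i=n^{-1/2}\Psi\Gamma\epsilon_i+n^{-1/2}\Psi(E\epsilon_i-\sigma^2d\,e_i).$$

The entries of $E\epsilon_i-\sigma^2d\,e_i$ are centered and uncorrelated, with variances at most $C\sigma^4d$. Hence $\mathbb E_\theta\xi_i\xi_i^\top\preceq C\sigma^2\Psi(G_0+\lambda I)\Psi$. For every $\theta$, the definition of $\psi_r$ gives

$$\|\Psi(G_0+\lambda I)\Psi\|\le1+\lambda+r,\qquad\operatorname{rank}\Psi\le C/r. \tag{13}$$

It follows that $\mathbb E_\theta\zeta_i^2\le Cs^2$ and $\mathbb E_\theta R^2\le Crs^2$.

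Suppose that the conditional probability of (12) is at most $\varphi(|U_1-U_2|/s)$ for a deterministic function $\varphi$. The density of $U_1$ has squared $L^2$ norm $\int f^2/p$. By Cauchy–Schwarz, this number bounds the density of $U_1-U_2$. So (12) has probability at most $2s\int f^2/p\cdot\int_0^\infty\varphi$. Counting pairs with an irregular index by (11), we get

$$\mathbb E\mathcal L\le\sqrt\pi\,\mathcal R\int_0^\infty\varphi(x)\,dx+Ks^2+e^{-\sqrt n}. \tag{14}$$

Chebyshev's inequality permits $\varphi(x)=\min\{1,C/x^2\}$. Since $Ks^2\le rs$, this proves (a).

*Step 5: the constant.* Let the noise be Gaussian, and condition on $\theta$. For $i=1,2$, put

$$a_i=\Psi\nu(\theta_i),\qquad b_i=n^{-1/2}\Big(\Gamma^\top a_i+\sum_{j\ge3}a_{ij}\epsilon_j\Big).$$

Then

$$\zeta_i=\langle b_i,\epsilon_i\rangle+n^{-1/2}\sum_{j\le2}a_{ij}\big(\langle\epsilon_j,\epsilon_i\rangle-\sigma^2d\,1\{j=i\}\big).$$

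Since $\psi_r(x)^2\le Kx$ for $x\ge0$, we have $a_{ij}^2\le\|\Psi e_j\|^2\le K(G_0)_{jj}\le K/n$. The last term in the display thus has second moment at most $Ks^2/n$.

The pair $(b_1,b_2)$ is independent of $(\epsilon_1,\epsilon_2)$. Hence $\langle b_i,\epsilon_i\rangle=\sigma\|b_i\|Z_i$, where $Z_1,Z_2$ are independent standard normals that are also independent of $(b_1,b_2)$. By (13) and the Gaussian Poincaré inequality,

$$\mathbb E_\theta\|b_i\|^2\le a_i^\top(G_0+\lambda I)a_i\le1+\lambda+r,\qquad\operatorname{Var}_\theta\|b_i\|\le\sigma^2\|a_i\|^2/n\le K/n.$$

Replace each $\|b_i\|$ by its conditional mean. The right side of (12) then takes the form $\sigma_*Z+R'$, where, given $\theta$,

$$Z\sim N(0,1),\qquad\sigma_*\le s\sqrt{2(1+r)}\ \text{ is nonrandom},\qquad\mathbb E_\theta R'^2\le Crs^2.$$

Put $x=|U_1-U_2|/s$ and $\varepsilon=r^{1/3}$. The event $R'>\varepsilon(1+x)s$ has conditional probability at most $C\varepsilon/(1+x)^2$. Outside it, (12) forces $\sigma_*Z/s\ge(1-C\varepsilon)x-\varepsilon$, and this lower bound is positive for $x>2\varepsilon$. We may therefore take

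$$\varphi(x)=1\{x\le2\varepsilon\}+\frac{C\varepsilon}{(1+x)^2}+\bar\Phi\left(\frac{(1-C\varepsilon)x-\varepsilon}{\sqrt{2(1+r)}}\right).$$

Because $\int_0^\infty\bar\Phi(x/\sqrt2)\,dx=1/\sqrt\pi$, we have $\int_0^\infty\varphi\le(1+C\varepsilon)/\sqrt\pi$. Now (14) proves (b).

**Main argument for (c).** It suffices to treat an arbitrary sequence of instances with $n\to\infty$ and $s\to0$, keeping $f,\kappa,c_0$ fixed.

Average the risk over Haar-distributed $Q$. The result is the risk, at $Q=I$, of the estimator that first applies a random orthogonal map to the data. We may thus assume that $Q=I$ and that the estimator is *invariant*: its output distribution is unchanged when one orthogonal map is applied to all the $x_i$.

*Step 1: reduction to one pair.* Fix $M>0$, and call a pair *close* if $|\theta_i-\theta_j|\le Ms$. Let $\mathcal F_{ij}$ be the event that at most $1/8$ of the pairs disjoint from $\{i,j\}$ are close and that

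$$\Big\|n^{-1}\sum_{l\ne i,j}\gamma(\theta_l)\gamma(\theta_l)^\top-\Sigma\Big\|_F\le n^{-1/3}.$$

This event is independent of $(\theta_i,\theta_j)$, and Markov's inequality gives $\mathbb P(\mathcal F_{ij})\to1$.

For each pair $\{i,j\}$, reverse the output if it misorders more than half of the pairs disjoint from $\{i,j\}$. Let $\mathcal B_{ij}$ be the event that $\mathcal F_{ij}$ holds, the pair is close, and this oriented output misorders it.

For large $n$, the fraction of pairs satisfying $\mathcal B_{ij}$ is at most $\mathcal L/2$. Indeed, if $\mathcal L/2\le1/4$, all these orientations agree with the better global one. If $\mathcal L/2>1/4$, then either no $\mathcal F_{ij}$ holds or the fraction of close pairs is at most $1/8+4/n\le1/4$. Consequently,

$$\mathbb E\mathcal L\ge2\min_{i<j}\mathbb P(\mathcal B_{ij}). \tag{15}$$

Consider any pair, say $\{1,2\}$. Condition on values of $\theta_3,\dots,\theta_n$ satisfying $\mathcal F_{12}$, and on the unordered set $\{\theta_1,\theta_2\}=\{t,t+\delta\}$ with $0<\delta\le Ms$. Put $a=(\gamma(t+\delta)-\gamma(t))/\sqrt2$. Then

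$$x_-:=(x_2-x_1)/\sqrt2\sim N(\pm a,\sigma^2I),$$

with equally likely signs. The vectors $(x_1+x_2)/\sqrt2,x_3,\dots,x_n$ are independent of each other and of $x_-$. They are Gaussian with covariance $\sigma^2I$, and their means $m_2,\dots,m_n$ do not depend on the sign.

The oriented output is an invariant test of the sign. We claim that, uniformly in the conditioning, its error probability is at least

$$\bar\Phi\left(\frac{\delta\,p(t)}{\sqrt2\,s}\right)-o(1). \tag{16}$$

If $\lambda<n^{-1/4}$, then $s/\sigma\to1$, and $p\to1$ uniformly by Lemma 1. In this case, (16) follows from the Neyman–Pearson bound $\bar\Phi(\|a\|/\sigma)$.

*Step 2: concealing the sign by a rotation.* Suppose that $\lambda\ge n^{-1/4}$, so that $d\ge n^{3/4}$. Let $w=\lambda(\Sigma+\lambda I)^{-1}a$ and $\bar w=w/\|w\|$. Then $\|w\|\le\|a\|\le Ms$, and

$$\|a-w\|^2+\lambda^{-1}w^\top\Sigma w=a^\top\Sigma(\Sigma+\lambda I)^{-1}a. \tag{17}$$

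Choose a two-dimensional subspace $V$ containing $a$ and $w$. The component of $x_-$ in $V^\perp$ is $\sigma\chi u$, where $\chi^2\sim\chi^2_{d-2}$ and $u$ is uniform on the unit sphere of $V^\perp$. These two variables are independent of each other and of the sign.

Condition on $u$. By Stirling's formula and Scheffé's lemma, $\chi-\sqrt d\to N(0,1/2)$ in total variation. At a cost of $o(1)$, we may therefore replace $x_-$ by

$$\pm a+\sigma\sqrt d\,u+\sigma\omega,$$

where $\omega$ is a centered Gaussian vector on $V\oplus\mathbb Ru$ with covariance $\operatorname{diag}(1,1,1/2)$.

Let $O_\alpha$ be the rotation in the plane spanned by $\bar w$ and $u$ that sends $\bar w$ to $\bar w\cos\alpha+u\sin\alpha$. Choose $\alpha=\arcsin\big(\|w\|/(\sigma\sqrt d)\big)$. Since $(1+\lambda)^{3/2}/d\le2/d+2s^2/n\to0$, we have

$$\alpha\to0,\qquad(1-\cos\alpha)\|a\|\le M^3\sigma(1+\lambda)^{3/2}/d=o(\sigma).$$

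Under the hypothesis $\pm$, apply $O_{\pm\alpha}$ to all observations. By invariance, this does not change the error of the test. It preserves the law of the isotropic noise in the other vectors. It changes the three-dimensional law of $\omega$ by $o(1)$ in total variation.

Up to $o(1)$, we are now testing two Gaussian laws with a common covariance. Half the difference of their means has the blocks

$$a-w-(1-\cos\alpha)\langle a,\bar w\rangle\bar w\qquad\text{and}\qquad\sin\alpha\,\big(\langle m_j,\bar w\rangle u-\langle m_j,u\rangle\bar w\big),\quad j\ge2.$$

The first block lies in $V$, where the covariance is $\sigma^2I$. The optimal error is therefore $\bar\Phi(D/\sigma)$, where, with $\Sigma'=n^{-1}\sum_{j\ge2}m_jm_j^\top$,

$$D^2=\|a-w-(1-\cos\alpha)\langle a,\bar w\rangle\bar w\|^2+\lambda^{-1}\big(w^\top\Sigma'w+\|w\|^2u^\top\Sigma'u\big).$$

We have $\|\Sigma'-\Sigma\|=O(n^{-1/3})$ and $\mathbb E_u\,u^\top\Sigma'u=O(1/d)$. Also, $\|w\|^2/\lambda\le M^2\sigma^2(1+n^{1/4})$. By (17), the triangle inequality, and the Lipschitz bound on $p$,

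$$\frac{(\mathbb E_uD^2)^{1/2}}\sigma\le\frac{\|h_0(\Sigma)^{1/2}a\|}s+o(1)\le\frac1{\sqrt2\,s}\int_t^{t+\delta}p+o(1)=\frac{\delta\,p(t)}{\sqrt2\,s}+o(1).$$

The function $x\mapsto\bar\Phi(\sqrt x)$ is convex and decreasing, so Jensen's inequality proves (16).

*Step 3: integration.* Extend $f$ by zero. Integrate (16) against $2f(t)f(t+\delta)\,dt\,d\delta$ over $0<\delta\le Ms$. Since translation is continuous in $L^2$,

$$\mathbb P(\mathcal B_{12})\ge2s\int_0^Lf(t)^2\int_0^M\bar\Phi\big(x\,p(t)/\sqrt2\big)\,dx\,dt-o(s).$$

As $M\to\infty$, the inner integral tends to $1/(\sqrt\pi\,p(t))$, uniformly because $p\ge c$. Together with (15) and $\mathcal R\asymp s$, this proves (c). $\square$

## B Proof of Theorem 2

Conditions (D1) and (D2) hold with $\beta=\kappa r+\rho/r$. The tangent turns by an angle of at most $\kappa x$ over an arc of length $x$. So, for $\delta=|t-t'|\le\pi/(2\kappa)$, the chord has length at least $\int_0^\delta\cos(\kappa x)\,dx\ge2\delta/\pi$. With Assumption 4, this gives (D3) when $\beta$ is small.

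There are at most $9L/r$ cells, each of length at least $r/9$. By Chernoff's bounds, with probability at least $1-\delta_n$, every cell count is between half and twice its mean. This gives (D4) with $m\ge nf_{\min}r/18$ and $B=4f_{\max}/f_{\min}$. We count misordered pairs on this event. Its complement contributes at most $\delta_n$ to the risk.

Condition on $\theta_1<\theta_2$, and put $\delta=\theta_2-\theta_1$. The density of $\delta$ is at most $2f_{\max}$.

**The STAGE embedding.** If $\delta>r/2$, Proposition 1(ii) gives $\widehat y_2>\widehat y_1$. The event $\delta\le8\rho$ has probability at most $16f_{\max}\rho$. It remains to treat $8\rho<\delta\le r/2$, in which case $1\sim2$. Let $Y=|\mathcal N_1\triangle\mathcal N_2|$.

Use the formula in (3) to define $W_{ij}$ for all pairs. The normal equations say that $\sum_{l\in\mathcal N_i}(\widehat y_l-\widehat y_i-W_{il})=0$. Using the equation for $i=2$,

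$$\widehat y_2-\widehat y_1=\frac1{|\mathcal N_2|}\sum_{l\in\mathcal N_2}(W_{1l}-W_{2l})+\frac1{|\mathcal N_2|}\sum_{l\in\mathcal N_2}(\widehat y_l-\widehat y_1-W_{1l}).$$

By Proposition 1, the summands of the second sum are $O(\beta r)$ on $\mathcal N_1\cup\mathcal N_2$. They add to zero over $\mathcal N_1$, so the second average is $O(\beta rY/m)$. For the first, write

$$W_{1l}-W_{2l}=\tfrac12(v_2+v_l)^\top(x_2-x_1)+\tfrac12(v_1-v_2)^\top(x_l-x_1).$$

The first term is at least $(1-C\beta)\delta-2\rho$. The second is $O(\beta r\|v_1-v_2\|)$, because

$$x_l-x_1=\tfrac12(\theta_l-\theta_1)(v_1+v_2)+O(\beta r),\qquad v_1-v_2\perp v_1+v_2.$$

Both neighborhoods lie in a ball of radius $2r$, and their uniform distributions differ by at most $Y/m$ in total variation. Thus $\|\widehat\Sigma_1-\widehat\Sigma_2\|\le Cr^2Y/m$. Proposition 1(i) and the Davis–Kahan bound stated in Appendix C.4 give $\|v_1-v_2\|\le CY/m$. Altogether,

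$$\widehat y_2-\widehat y_1\ge\delta/2-C\beta rY/m.$$

An inversion or tie is therefore impossible if $\beta=0$. Otherwise it requires $Y\ge y_0:=cnf_{\max}\delta/\beta$.

Every $l\in\mathcal N_1\triangle\mathcal N_2$ satisfies $l\ge3$, $|\theta_l-\theta_1|\le3r$, and

$$\big|\,\|\gamma(\theta_l)-\gamma(\theta_1)\|-r\,\big|\le\delta+2\rho.$$

By (D2), the maps $x\mapsto\|\gamma(\theta_1\pm x)-\gamma(\theta_1)\|$ have derivative at least $1/2$ for $0<x\le3r$. So $\theta_l$ belongs to a set of length at most $8(\delta+2\rho)\le10\delta$ that depends only on $\theta_1,\theta_2$.

The number of $l\ge3$ with $\theta_l$ in this set is binomial. Its mean is at most $10nf_{\max}\delta$, which is at most $y_0/6$ for small $\beta$. By Chernoff's bound, it reaches $y_0$ with probability at most $2^{-y_0}$. Integrating over $\delta$ gives $C\beta/n$. Since $\mathcal L$ is at most twice the fraction of misordered pairs, the first bound follows.

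**The smooth score.** By Proposition 1(iii), $(S\circ\gamma)'\ge1/2$ and

$$S(x_i)=S(\gamma(\theta_i))+\langle\gamma'(\theta_i),\epsilon_i\rangle+O(\beta\rho).$$

By Chebyshev's inequality, the conditional probability that (D4) holds and the pair is inverted or tied is at most $\min\{1,C(\sigma+\beta\rho)^2/\delta^2\}$. Integrating over $\delta$ gives the second bound. $\square$

## C Remaining Proofs

### C.1 Proof of Lemma 1

Take an interval $\mathcal I\subset[0,L]$ of length $\ell$ containing $t$, and a vector $v$. On $\mathcal I$, the function $\langle v,\gamma\rangle$ is within $\kappa\ell^2\|v\|/2$ of an affine function with slope $\langle v,\gamma'(t)\rangle$. The integral of the square of this affine function is at least $\langle v,\gamma'(t)\rangle^2\ell^3/12$. Since $\int_{\mathcal I}\langle v,\gamma\rangle^2\le v^\top\Sigma v/f_{\min}$, we obtain

$$\langle v,\gamma'(t)\rangle^2\le C\ell^{-3}\,v^\top(\Sigma+\ell^5I)v.$$

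For $x\le L^5$, take $\ell=x^{1/5}$ and $v=(\Sigma+xI)^{-1}\gamma'(t)$. This proves the first inequality for tangents. For $x>L^5$, it holds because its left side is at most one. A difference quotient is an average of tangents, so convexity covers the remaining $w$.

Next,

$$c_0^2\le\|w\|^2=w^\top\Sigma(\Sigma+xI)^{-1}w+x\,w^\top(\Sigma+xI)^{-1}w\le x^{-1}w^\top\Sigma w+Cx^{2/5}.$$

Taking $x$ to be a small constant gives $w^\top\Sigma w\ge c$. On $[0,L^2]$, we have $cx\le h_0(x)\le C$, uniformly in $\lambda$. The remaining claims follow from this and $\|\gamma''\|\le\kappa$. $\square$

### C.2 Proof of Lemma 2

Let $(\alpha_i,u_i)$ and $(\beta_j,w_j)$ be orthonormal eigensystems of $A$ and $B$. Then

$$\|\psi(A)-\psi(B)\|_F^2=\sum_{i,j}(\psi(\alpha_i)-\psi(\beta_j))^2\langle u_i,w_j\rangle^2.$$

Each term is at most $\Lambda^2\langle u_i,(A-B)w_j\rangle^2$, which proves the first claim. Under the rank condition, the nonzero terms lie in the union of $k$ rows and $k$ columns. Each row or column contributes at most $\Lambda^2\|A-B\|^2$. $\square$

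### C.3 Proof of Lemma 3

The uniform error of the empirical distribution function and the norm $\|\Sigma_n-\Sigma\|_F$ both have mean $O(n^{-1/2})$. Both change by $O(1/n)$ when one $\theta_i$ changes. By McDiarmid's inequality, each exceeds $n^{-1/5}$ with probability at most $e^{-cn^{3/5}}$.

We use the following form of Theorem 4.6.1 of Vershynin (2018). If a $d\times n$ matrix $B$ has independent, centered, isotropic rows of sub-Gaussian norm at most $K_1$, then $\|B^\top B-dI\|\le C(K_1)(\sqrt{nd}+n)$ with probability at least $1-2e^{-n}$. Taking $B=E^\top/\sigma$ gives

$$\|EE^\top/n-\lambda I\|\le C\sigma^2(\sqrt{d/n}+1)\le Cs.$$

Now let $\mu$ be a fixed probability measure on vectors of norm at most $C$. The variables $\int\langle\epsilon_i,w\rangle^2d\mu(w)$ are independent, with sub-exponential norm at most $C\sigma^2$. By Bernstein's inequality, $\int\|Ew\|^2d\mu(w)\le C\sigma^2n$ with probability at least $1-e^{-n}$.

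Applied conditionally on $\theta$ to the empirical measure of the $\gamma(\theta_j)$, this gives $\|\Gamma E^\top\|_F\le C\sigma n$, and hence $\|N\|\le Cs$. Applied to the point mass at $\gamma'(0)$ and to the law of $\gamma''(t)$ for uniform $t$, it gives

$$\sup_t\|E\gamma'(t)\|\le\|E\gamma'(0)\|+\int_0^L\|E\gamma''(t)\|\,dt\le C\sigma\sqrt n.$$

A union bound completes the proof. $\square$

### C.4 Proof of Proposition 1

Write $I_k$ for the set of indices in cell $k$, and $k(i)$ for the cell of $i$. The cells have length in $[r/9,r/8]$. Points whose cell numbers differ by at most two are neighbors. By (D3), neighbors have parameters within $2r$ and cell numbers within $19$. Thus $m\le|\mathcal N_i|\le Cm$. By (D1) and (D2),

$$x_j-x_i=(\theta_j-\theta_i)\gamma'(\theta_i)+O(\beta r)\qquad\text{whenever }|\theta_j-\theta_i|\le3r. \tag{18}$$

*Proof of (i).* By (18),

$$\widehat\Sigma_i=\varsigma_i^2\,\gamma'(\theta_i)\gamma'(\theta_i)^\top+O(\beta r^2),$$

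where $\varsigma_i^2$ is the empirical variance of the parameters in $\mathcal N_i$. This neighborhood contains two whole cells separated by a third, so $\varsigma_i^2\ge cr^2$. Weyl's inequality gives the eigengap.

The Davis–Kahan bound states that if a symmetric matrix has top eigengap $\mathsf g$, then a symmetric perturbation $P$ moves its top unit eigenvector by at most $2^{3/2}\|P\|/\mathsf g$, up to sign. Hence $s_i^*\widehat v_i=\gamma'(\theta_i)+O(\beta)$ for some signs $s_i^*$.

The matrix $(s_i^*s_j^*\widehat Q_{ij})$ is then positive on the edges of a connected graph and zero elsewhere. By the Perron–Frobenius theorem, its top eigenvalue is simple and has a positive eigenvector. So $v_i=s_i^*\widehat v_i$ for all $i$, up to a global sign.

*Proof of (ii).* Put $u_i=\widehat y_i-\theta_i$. List each edge once as $e=(i,j)$ with $k(i)\le k(j)$, and write $\nabla_eu=u_j-u_i$. By (i) and (18),

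$$\Delta_e:=W_{ij}-(\theta_j-\theta_i)=O(\beta r).$$

The normal equations of (3) read

$$\sum_e(\nabla_eu-\Delta_e)\nabla_ez=0\qquad\text{for every vector }z. \tag{19}$$

Fix a cell $k_0$ and a constant $\alpha\in(0,1]$, to be chosen below. Let $\omega_k=e^{-\alpha|k-k_0|}$ and $\omega_e=\omega_{k(i)}$. Let $\bar u_k$ be the mean of $u$ on $I_k$, and put

$$\mathcal E=\sum_e\omega_e(\nabla_eu)^2,\qquad V_k=m\sum_{j\in I_k}(u_j-\bar u_k)^2+m^2(\bar u_{k+1}-\bar u_k)^2.$$

The last term is omitted for the last cell. All pairs within a cell or in adjacent cells are edges, so Jensen's inequality gives $\sum_k\omega_kV_k\le\mathcal E$.

In (19), choose the test vector

$$z_i=\omega_{k(i)}(u_i-\bar u_{k(i)})+\sum_{l<k(i)}\omega_l(\bar u_{l+1}-\bar u_l).$$

For an edge $e=(i,j)$ joining cells $k\le k'$, we have $\nabla_ez=\omega_e\nabla_eu+R_e$, where

$$R_e=(\omega_{k'}-\omega_k)(u_j-\bar u_{k'})+\sum_{k\le l<k'}(\omega_l-\omega_k)(\bar u_{l+1}-\bar u_l).$$

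Since $k'-k\le19$, the weights here are comparable, and each difference of weights is $O(\alpha\omega_e)$. Each vertex lies on $O(m)$ edges, and each cell boundary is crossed by $O(m^2)$ edges. Therefore

$$\sum_eR_e^2/\omega_e\le C\alpha^2\sum_k\omega_kV_k\le C\alpha^2\mathcal E.$$

Substituting into (19) and applying Cauchy–Schwarz gives

$$\mathcal E\le C\alpha\,\mathcal E+C\,\mathcal E^{1/2}\Big(\sum_e\omega_e\Delta_e^2\Big)^{1/2}.$$

Choose $\alpha$ so that $C\alpha\le1/2$. Since $\sum_e\omega_e\le Cm^2/\alpha$, we obtain $V_{k_0}\le\mathcal E\le Cm^2\beta^2r^2$.

The cell $k_0$ was arbitrary. Hence adjacent cell means differ by $O(\beta r)$, and the root-mean-square deviation within each cell is $O(\beta r)$. Taking $z$ to be the $i$th basis vector in (19) shows that $u_i$ is within $O(\beta r)$ of the mean of $u$ over $\mathcal N_i$. It follows that $u_i=\bar u_{k(i)}+O(\beta r)$. Summing the differences of cell means from $k(i)$ to $k(j)$ proves (ii).

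*Proof of (iii).* Let $\|x-\gamma(t)\|\le\rho$. By (D3), only indices with $|\theta_j-t|\le2r$ contribute to (4) or to its gradient, and there are $O(m)$ of them. The cell containing $t$ shows that $\sum_j\phi_j(x)\ge cm$. Since $\|\nabla\phi_j\|\le4/r$, the weights $w_j=\phi_j/\sum_l\phi_l$ are $C^1$ near $x$ and satisfy

$$\sum_j\nabla w_j=0,\qquad\sum_j\|\nabla w_j\|\le C/r.$$

For contributing $j$, we have $A_j:=\widehat y_j+v_j^\top(x-x_j)=t+u_j+O(\beta r)$. By (ii), these numbers differ from one another by $O(\beta r)$. Consequently,

$$\nabla S(x)=\sum_jw_jv_j+\sum_jA_j\nabla w_j=\gamma'(t)+O(\beta).\qquad\square$$
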